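# How Much Does Selection Reveal When Measurements Are Noisy?

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified choice constrains the candidates that were not chosen. Anonymous (2027) determined the worst-case uncertainty in an alternative's quality when linear measurements are exact, the selected direction has been measured, and the choice is ε-optimal for every compatible vector. That work left noisy measurements and high-probability selection open. We give exact laws for both. Suppose a choice is certified at noise radius $R$ and the alternatives are assessed at radius $r\le R$. The worst-case diameter has a closed form in ε, the selected quality θ, and the ratio $r/R$. It recovers the noiseless law at $r=0$ and continues to equal that law up to a sharp threshold. Two candidates in three dimensions attain it. Its value at $r=R$ is also the optimal interval width after high-probability selection, however small the positive error probability. For exact measurements, we further determine the diameter when θ is known only to lie in an interval, for every tolerance $0<\varepsilon<1$.

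## 1 Introduction

The measurements that justify one update also carry information about its competitors. How much they carry depends on how strong the justification is. We ask what survives when responses are inexact, or when the choice may occasionally be wrong.

We use the setting of Anonymous (2027). A unit direction $u$ is scored against a nonzero gradient $g$ by

$$\kappa(u;g)=\frac{[\langle u,g\rangle]_+^2}{\|g\|^2}.\tag{1}$$

Their main result, Theorem 3, concerns a measured candidate that is within $\varepsilon\le1/2$ of the best for every gradient matching the exact responses. If its quality is θ, the quality of an alternative has worst-case diameter

$$F_\varepsilon(\theta)=\begin{cases}\theta+\varepsilon,&\theta\le\tau,\\ 2\sqrt{\varepsilon(1+\varepsilon)\theta(1-\theta)},&\theta\ge\tau,\end{cases}\qquad \tau=\frac{\varepsilon}{1+2\varepsilon}.\tag{2}$$

We show that (2) is one regime of a more general exact law. Join two compatible gradients by a chord. An alternative can change quickly along the chord only if it overtakes the selected candidate shortly beyond one endpoint. Precision is therefore governed by how far past that endpoint the certificate remains valid. Exact measurements certify the whole line, noisy measurements certify a segment, and a high-probability guarantee need certify nothing past the endpoint.

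This observation gives the sharp law under noise (Section 3) and under high-probability selection (Section 5). A separate deformation argument gives the exact noiseless law for an interval of selected qualities (Section 4). Outside special regimes, only an upper bound was known for that problem.

## 2 Model: A Certified Choice and Its Noisy History

Let $u_1,\dots,u_K$ be unit vectors and write $\kappa_j(g)=\kappa(u_j;g)$. The *regret* of candidate $k$ at $g$ is $\max_j\kappa_j(g)-\kappa_k(g)$.

A history consists of a matrix $V$ of queries, possibly chosen adaptively, a response vector $y$, and a closed convex noise set $\mathcal N=-\mathcal N$. Its compatible set at radius $r\ge0$ is

$$\mathcal F_r=\{g\ne0: Vg-y\in r\mathcal N\}.\tag{3}$$

The set $\mathcal N$ may be lower dimensional, so some responses may be exact. Let $W$ be the row space of $V$.

**Definition 1.** A history *certifies* $k$ at radius $R$ if the regret of $k$ is at most ε throughout $\mathcal F_R$. It *anchors* $k$ at radius $R$ if $\langle u_k,g\rangle\ge0$ throughout $\mathcal F_R$.

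Anchoring holds, for example, when a query of $u_k$ returns more than its error bound. It implies $u_k\in W$, since a linear functional that is nonnegative on $g+W^\perp$ must vanish on $W^\perp$. For exact measurements compatible with a positive selected quality, it is equivalent to $u_k\in W$, the condition used in (2).

**Why two radii?** The choice and the later intervals may have different error budgets. With $n$ queries and independent $N(0,\sigma^2)$ errors, take $\mathcal N$ to be the Euclidean unit ball. For $\delta\le\alpha$, let $R^2/\sigma^2$ and $r^2/\sigma^2$ be the $1-\delta$ and $1-\alpha$ quantiles of $\chi_n^2$. A wrong choice is then certified with probability at most δ, and $\mathcal F_r$ covers $g$ with probability $1-\alpha$. The case $r=R$ is included.

**A linear form of the certificate.** Regret at most ε at $x$ implies

$$\langle u_j,x\rangle\le N(x):=\sqrt{\langle u_k,x\rangle^2+\varepsilon\|x\|^2}\tag{4}$$

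for all $j$. The converse holds when $\langle u_k,x\rangle\ge0$. Both conditions are invariant under positive scaling of $x$.

Unless stated otherwise, $0\le\varepsilon\le1/2$ and $0<\theta<1$.

## 3 An Exact Law for the Uncertainty Under Noise

Let $D(\varepsilon,\theta;r,R)$ be the supremum of $\kappa_j(g_+)-\kappa_j(g_-)$ over $g_\pm\in\mathcal F_r$ with $\kappa_k(g_\pm)=\theta$. The supremum also ranges over dimensions, candidate families, and histories that certify and anchor $k$ at radius $R$. Put

$$\rho=\frac{2rR}{r^2+R^2},\qquad \lambda=\frac{\rho^2\theta}{\rho^2\theta+1-\theta}\in[0,\theta],\tag{5}$$

with $\rho=0$ when $r=0$. Define

$$\tau_1=\frac{3+\sqrt{9-16\varepsilon}}8,\qquad \tau_2=\frac{1-\varepsilon+\sqrt{1/2-\varepsilon^2}}2,$$

and

$$\Gamma_\varepsilon(\lambda)=\begin{cases}
\sqrt{\varepsilon(1+\varepsilon)},&\lambda\le\tau,\\[2pt]
\dfrac{\lambda+\varepsilon}{2\sqrt{\lambda(1-\lambda)}},&\tau<\lambda\le\tau_1,\\[8pt]
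\sin\!\big(2\arccos\sqrt\lambda+2\arccos\sqrt{\lambda+\varepsilon}\big),&\tau_1<\lambda\le\tau_2,\\[2pt]
1,&\lambda>\tau_2.
\end{cases}\tag{6}$$

**Theorem 2 (Sharp precision under noise).** *For all $0\le r\le R$,*

$$D(\varepsilon,\theta;r,R)=\Phi_\varepsilon(\theta,\rho):=\begin{cases}\theta+\varepsilon,&\theta\le\tau,\\ 2\sqrt{\theta(1-\theta)}\;\Gamma_\varepsilon(\lambda),&\theta>\tau.\end{cases}\tag{7}$$

*Two candidates in $\mathbb R^3$ attain this value. For $r>0$, the supremum is unchanged if $\mathcal N$ is required to be a Euclidean ball, or required to be a cube. Without anchoring, the supremum is $\Phi_\varepsilon(\theta,1)$, even for exact measurements.*

**Proof idea.** Normalize two compatible gradients and place them at $z=\pm1$ on a line. Along it, an alternative's inner product is an affine function $m+zt$. Convexity and anchoring extend the certificate to $z=1/\rho$. Since $4mt\le(m+zt)^2/z$, the diameter is at most

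$$\inf_{1\le z\le1/\rho}\left\{\frac{(1+\varepsilon)\theta}{z}+\varepsilon(1-\theta)z\right\}.$$

This bound is sharp for $\lambda\le\tau_1$. Beyond that point its extremal candidate would have norm greater than one, and the unit constraint produces the last two branches of (6). Appendix A gives the proof.

**What the law says.** The noiseless value (2) persists whenever $\lambda\le\tau$, that is, whenever

$$\rho^2\le\frac{\varepsilon(1-\theta)}{(1+\varepsilon)\theta}.$$

Past this threshold the diameter is strictly larger. At $\rho=1$ it equals $\theta+\varepsilon$ for all $\theta\le\tau_1$, so it no longer vanishes with ε. For $\varepsilon=0.05$ and $\theta=1/2$:

| $r/R$ | $0$ | $1/10$ | $1/3$ | $1$ |
|---|---|---|---|---|
| Diameter | 0.229 | 0.229 | 0.357 | 0.550 |

Theorem 2 allows the noise to be comparable to the responses. When it is small relative to them, a single radius suffices.

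**Proposition 3 (Small relative noise).** *Take $r=R$ and $\nu>0$. Restrict to histories in which the nonzero vectors $P_Wg$, $g\in\mathcal F_r$, lie within distance $2\nu$ of one another after normalization. With $\ell=\min\{\nu,\sqrt\theta,\sqrt{1-\theta}\}$, the worst-case diameter $D_\nu$ over all such histories and radii satisfies*

$$\max\{F_\varepsilon(\theta),\ell\sqrt\theta\}\le D_\nu\le F_\varepsilon(\theta)+12\,\ell\sqrt\theta.$$

For orthonormal queries and Euclidean noise with $r<\|y\|$, one may take $\nu=r/\|y\|$.

## 4 From an Exact Quality to an Interval

Now suppose that only $\kappa_k(g)\in[L,U]$ is supplied, where $0<L<1$ and $L\le U\le1$.

### 4.1 Noisy measurements

**Corollary 4.** *For histories that certify and anchor $k$ at radius $R$, consider the set $\{g\in\mathcal F_r:\kappa_k(g)\in[L,U]\}$. On it, the relative quality $\kappa_j/\kappa_k$ has worst-case diameter exactly $\Phi_\varepsilon(L,\rho)/L$. The quality $\kappa_j$ has diameter at most*

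$$\Phi_\varepsilon(L,\rho)+(1-L/U)\min\{1,U+\varepsilon\}.$$

Whenever this set contains the true gradient, the resulting intervals cover all candidates simultaneously.

### 4.2 The exact interval law for exact measurements

Let $D_0(\varepsilon;L,U)$ be the worst-case diameter of $\kappa_j$ on the same set when $r=R=0$. For $L\le h\le1$, write $\psi_s=\arccos\sqrt{\min\{1,s/h\}}$ and

$$\Psi(h,q,\phi)=q\Big(\cos^2\operatorname{dist}\big(\phi,[\psi_U,\psi_L]\big)-[\cos(\phi+\psi_L)]_+^2\Big).$$

**Theorem 5 (Exact interval law).** *For every $0<\varepsilon<1$,*

$$D_0(\varepsilon;L,U)=\max\Big\{\max_{0\le\phi\le\pi/2}\Psi(1,q_\phi,\phi),\ \max_{\max\{L,1-\varepsilon\}\le h\le1}\Psi(h,1,\phi_h)\Big\},\tag{8}$$

*where*

$$q_\phi=\min\Big\{1,\frac{\varepsilon(1+\varepsilon)}{\varepsilon+\sin^2\phi}\Big\},\qquad \phi_h=\arcsin\sqrt{\frac{\varepsilon(h+\varepsilon-1)}h}.$$

*Two candidates and two queries in $\mathbb R^3$ attain it.*

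Taking $L=U$ extends (2) beyond $\varepsilon=1/2$. The scalar maxima often have a closed form. Put $T_s=\sqrt{s(1-s)}+\sqrt{L(1-L)}$ and

$$\Lambda(s)=\tfrac12\Big(s-L+\sqrt{(1+2\varepsilon)^2(s-L)^2+4\varepsilon(1+\varepsilon)T_s^2}\Big).$$

This is the eigenvalue in equation (15) of Anonymous (2027), where its maximizer $\hat s$ on $[L,U]$ is also computed.

**Corollary 6 (Closed forms).** *Let $0<\varepsilon\le1/2$.*

1. *If $(1+\varepsilon)^2LU\le\varepsilon^2(1-L)(1-U)$ and $2U+\varepsilon\le1$, then $D_0=U+\varepsilon$.*
2. *If $(1+\varepsilon)^2LU\ge\varepsilon^2(1-L)(1-U)$, then $D_0\le\Lambda(\hat s)$. Equality holds whenever*

$$(1+2\varepsilon)\sqrt{1-\varepsilon}\,(\hat s-L)\le(1-2\varepsilon)\sqrt{1+\varepsilon}\;T_{\hat s}.\tag{9}$$

For $\varepsilon=0.05$ and $[L,U]=[0.04,0.4]$, the exact diameter is about $0.433$. The earlier bound gives $0.45$.

## 5 High-Probability Selection Can Reveal Much Less

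One way to select with high probability is to bound $\|g\|$ by random probes and certify only the gradients obeying that bound. Once $\langle u_k,g\rangle>0$ is known, a norm bound is the same as a lower bound on the selected quality.

**Corollary 7 (Certificates above a quality floor).** *Let measurements be exact, $u_k\in W$, and $0\le\lambda\le\theta$. Assume regret at most ε only on $\{g\in\mathcal F_0:\kappa_k(g)\ge\lambda\}$. The worst-case diameter at selected quality θ is the right side of (7), evaluated at this λ.*

A general selector offers less. Call it $(\varepsilon,\delta)$-*correct* if, for each fixed $g\ne0$, its choice has regret at most ε with probability at least $1-\delta$. A *reporting rule* sees the transcript, the random seed and the selected quality. It returns one interval per candidate without further queries. It *fails at* $(\theta,\eta)$ if the selected quality is θ and some interval misses its target or is wider than η.

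**Theorem 8 (Sharp width after high-probability selection).** *Fix $0<\delta<1/2$.*

1. *Every $(\varepsilon,\delta)$-correct selector, with exact or noisy measurements, has a reporting rule that fails at $(\theta,\Phi_\varepsilon(\theta,1))$ with probability at most δ on every input.*
2. *For every $0\le\eta<\Phi_\varepsilon(\theta,1)$ and $\alpha<1/2$, there are a finite candidate family and an $(\varepsilon,\delta)$-correct selector for which every reporting rule fails at $(\theta,\eta)$ with probability greater than α on some fixed input. This selector uses exact queries and measures its choice. The conclusion holds even if $\|g\|$ is supplied.*

The optimal width is therefore discontinuous at zero error probability. At $\theta=1/2$, robust selection gives $\sqrt{\varepsilon(1+\varepsilon)}$, while every $0<\delta<1/2$ gives $1/2+\varepsilon$.

**Why a small error probability matters.** Estimating the norm of the unmeasured component takes a number of probes independent of its dimension. In high dimension those probes say almost nothing about its direction. The norm can justify the choice, while the direction determines the alternatives' qualities. Appendix C gives the proof.

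## 6 Related Work

**Precision after selection.** Anonymous (2027) is the closest work. The score, the conditional diameter and the law (2) come from that paper, whose Section 7 poses the extensions to noise and high-probability selection. We reuse its extremal candidate in one branch of Lemma 9. Appendix B starts from its stopping ellipse and slice endpoints, and retains the unit constraint that its interval bound relaxes. Stopping on worst-case regret is an established principle of preference elicitation (Boutilier et al., 2006). Bennouna et al. (2026) characterize the measurements that suffice for linear optimization.

**Recovery from noisy information.** Compatible sets of the form (3) are standard in optimal recovery (Melkman & Micchelli, 1979; Plaskota, 1996). Our reduction to a chord follows the idea of hardest one-dimensional subproblems (Donoho, 1994). Here the target is nonlinear, and the restriction on the chord comes from a decision certificate.

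**Probabilistic certificates.** High-probability correctness is the usual requirement in linear best-arm identification (Soare et al., 2014). Theorem 8(1) inverts such a guarantee into a confidence set, a device used by Andrews & Chen (2025). Theorem 8(2) uses Gaussian norm probes and a reflection argument on a sphere. Both appear in Anonymous (2027), and spherical priors are a standard lower-bound tool for linear information (see Krieg et al., 2024). Our contribution is the matching exact width.

## 7 Discussion and Conclusion

The precision available for the alternatives depends on how far the certificate extends beyond the gradients being compared. A single curve, $\Gamma_\varepsilon$, describes this dependence for noise, norm bounds, missing anchors and high-probability selection.

These laws are worst-case statements, and particular candidate families may allow narrower intervals. The noisy law assumes $\varepsilon\le1/2$. When noise and an interval are both present, we obtain the exact diameter for relative quality but only an upper bound for absolute quality. We have not studied the cost of further queries.

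## A Proofs of the Noisy Precision Results

Write $P=(1+\varepsilon)\theta$ and $Q=\varepsilon(1-\theta)$. Then $P+Q=\theta+\varepsilon$, and $P\le Q$ exactly when $\theta\le\tau$. Also $\rho^2P\le Q$ exactly when $\lambda\le\tau$.

### A.1 The thresholds

The larger root of $\lambda+\varepsilon=4\lambda(1-\lambda)$ is $\tau_1\ge1/2$. Substitution gives $\tau+\varepsilon\le4\tau(1-\tau)$, because $\varepsilon\le1/2$. Hence

$$\lambda+\varepsilon\le4\lambda(1-\lambda)\quad\text{on }[\tau,\tau_1],\tag{10}$$

and the inequality reverses above $\tau_1$.

The function $\lambda+\varepsilon-\frac12-\sqrt{\lambda(1-\lambda)}$ increases on $[1/2,1]$ and vanishes at $\tau_2$. At $\tau_1$ it equals $w^2-(1+w)/2\le0$, where $w=2\sqrt{\tau_1(1-\tau_1)}$. Thus $\tau_1\le\tau_2$.

For $\lambda\in[\tau_1,\tau_2]$, put

$$\chi=\arccos\sqrt\lambda\in(0,\pi/4],\qquad \phi=\chi+\arccos\sqrt{\lambda+\varepsilon}.$$

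The preceding facts say that $\sin^22\chi\le\lambda+\varepsilon\le\cos^2(\pi/4-\chi)$. Equivalently,

$$\pi/4\le\phi\le\pi/2-\chi.\tag{11}$$

Equality holds on the right at $\tau_1$ and on the left at $\tau_2$. The third branch of (6) is $\sin2\phi$, so it matches its neighbors. The first two branches match at τ. Therefore $\Gamma_\varepsilon$ is continuous.

### A.2 The chord problem

For vectors $x_\pm$, let $x(z)=\frac{1+z}2x_++\frac{1-z}2x_-$, and put

$$\Delta=[\langle u_j,x_+\rangle]_+^2-[\langle u_j,x_-\rangle]_+^2.$$

**Lemma 9.** *Let $0\le\rho\le1$.*

1. *Suppose $\|x_\pm\|\le1$ and $\langle u_k,x_\pm\rangle=\sqrt\theta$. If (4) holds at $x(z)$ whenever $z\ge1$ and $\rho z\le1$, then $\Delta\le\Phi_\varepsilon(\theta,\rho)$.*
2. *There is $b=(b_0,b_1)$ with nonnegative entries and $\|b\|\le1$ such that*

$$u_k=e_0,\quad u_j=b_0e_0+b_1e_1+\sqrt{1-\|b\|^2}\,e_2,\quad x_\pm=\sqrt\theta\,e_0\pm\sqrt{1-\theta}\,e_1$$

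*give $\Delta=\Phi_\varepsilon(\theta,\rho)$ and satisfy (4) at $x(z)$ for every real $z$ with $\rho z\le1$.*

**Proof of part 1.** Append a coordinate that makes both $x_\pm$ unit vectors. This preserves their inner products with the candidates and can only increase $N(x(z))$.

Write $\langle u_j,x(z)\rangle=m+zt$. We may assume $\Delta>0$, so $t>0$ and $m+t>0$. For $z\ge1$, the triangle inequality bounds the component of $x(z)$ orthogonal to $u_k$ by $z\sqrt{1-\theta}$. Thus $N(x(z))^2\le P+Qz^2$, and

$$m+zt\le\sqrt{P+Qz^2}\qquad(z\ge1,\ \rho z\le1).\tag{12}$$

The vectors $(x_++x_-)/2$ and $(x_+-x_-)/2$ are orthogonal. Their squared norms are $1-v$ and $v$, with $0<v\le1-\theta$. Bessel's inequality gives

$$\frac{m^2}{1-v}+\frac{t^2}{v}\le1.\tag{13}$$

If $m<t$, replace both numbers by their average. This preserves $\Delta=(m+t)^2$ and does not increase $m+zt$ for $z\ge1$. When $v\le1/2$ it also preserves (13), since the derivative of the left side along this move is $2m/(1-v)-2t/v\le0$. We may therefore assume $m\ge t>0$. Then

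$$\Delta=4mt\le(m+zt)^2/z\qquad(z\ge1).\tag{14}$$

The resulting bound on Δ also holds with the original $m$ and $t$.

*The range $\lambda\le\tau_1$.* By (12) and (14), $\Delta\le P/z+Qz$ for every admissible $z$. If $\theta\le\tau$, take $z=1$. If $\lambda\le\tau<\theta$, take $z=\sqrt{P/Q}$, or let $z\to\infty$ when $\varepsilon=0$. If $\tau<\lambda\le\tau_1$, take $z=1/\rho$ and use

$$P\rho+\frac Q\rho=\sqrt{\theta(1-\theta)}\,\frac{\lambda+\varepsilon}{\sqrt{\lambda(1-\lambda)}}.$$

*The range $\lambda>\tau_1$.* Now $\theta\ge\lambda>1/2$, so $v<1/2$ and (13) is available. The arithmetic–geometric mean inequality gives

$$4mt\le2\sqrt{v(1-v)}\le2\sqrt{\theta(1-\theta)}.$$

This settles $\lambda>\tau_2$.

For $\lambda\le\tau_2$, put $c_0=m/\sqrt\theta$ and $c_1=t/\sqrt{1-\theta}$. We must show that $2c_0c_1\le\sin2\phi$. At $z=1/\rho$, inequality (12) becomes

$$c_0\cos\chi+c_1\sin\chi\le\sqrt{\lambda+\varepsilon}=A+B,$$

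where $A=\cos\phi\cos\chi$ and $B=\sin\phi\sin\chi$. By (11), $B\le A$.

Suppose $2c_0c_1>\sin2\phi$. The two summands on the left then have product greater than $AB$. Each summand $w$ satisfies $w(A+B-w)>AB$, so $B<w<A$. Together with (11), this gives $c_0<\cos\phi\le\sin\phi<c_1$. Hence

$$c_0^2+c_1^2=(c_1-c_0)^2+2c_0c_1>(\sin\phi-\cos\phi)^2+\sin2\phi=1.$$

But the left side of (13) equals

$$c_0^2+c_1^2+(1-\theta-v)\Big(\frac{c_1^2}v-\frac{c_0^2}{1-v}\Big),$$

and the last term is nonnegative. This contradicts (13). ∎

**Proof of part 2.** Put $n(s)=\sqrt{1+\varepsilon+\varepsilon s^2}$ and $s_0=\sqrt{(1-\lambda)/\lambda}$, with $s_0=\infty$ if $\lambda=0$. After substituting $s=z\sqrt{(1-\theta)/\theta}$, the required condition is

$$b_0+b_1s\le n(s)\qquad(s\le s_0).\tag{15}$$

If $\theta\le\tau$, take $b=\big((1+\varepsilon)\sqrt\theta,\ \varepsilon\sqrt{1-\theta}\big)/\sqrt{\theta+\varepsilon}$. It satisfies $b_0^2/(1+\varepsilon)+b_1^2/\varepsilon=1$, so Cauchy–Schwarz gives (15) for all $s$. Its squared norm is $(\theta+2\varepsilon\theta+\varepsilon^2)/(\theta+\varepsilon)\le1$, since $2\theta+\varepsilon\le1$. The two inner products are $(P\pm Q)/\sqrt{P+Q}$, so $\Delta=\theta+\varepsilon$.

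If $\theta>\tau$, take $b$ from the following table.

| Range | $b$ |
|---|---|
| $\lambda\le\tau$ | $\big(\sqrt{(1+\varepsilon)/2},\ \sqrt{\varepsilon/2}\big)$ |
| $\tau<\lambda\le\tau_1$ | $\tfrac12n(s_0)\,(1,\ 1/s_0)$ |
| $\tau_1<\lambda\le\tau_2$ | $(\cos\phi,\ \sin\phi)$ |
| $\lambda>\tau_2$ | $(1,1)/\sqrt2$ |

Every row has $2b_0b_1=\Gamma_\varepsilon(\lambda)$ and $\|b\|\le1$. In the second row the norm bound is (10).

For the first row, (15) follows from Cauchy–Schwarz. For the others, $n$ is convex, so it suffices to check $b_0+b_1s_0\le n(s_0)$ and $b_1\ge n'(s_0)$. The value condition is an equality in rows two and three. In row four it reads $\frac12+\sqrt{\lambda(1-\lambda)}\le\lambda+\varepsilon$, which holds above $\tau_2$. The slope condition in row two is $\varepsilon s_0^2\le1+\varepsilon$, equivalent to $\lambda\ge\tau$. In rows three and four, $b_1\ge1/\sqrt2\ge\sqrt\varepsilon\ge n'(s_0)$.

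Finally, $\langle u_j,x_-\rangle\ge0$. In row one this is $P\ge Q$. In the other rows, $b_0\ge b_1s_0$ and $s_0\ge\sqrt{(1-\theta)/\theta}$, where row three uses (11). Hence $\Delta=4b_0b_1\sqrt{\theta(1-\theta)}=\Phi_\varepsilon(\theta,\rho)$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Put $\mu=(R-r)/(R+r)$, with $\mu=1$ if $r=0$. Let $g_\pm\in\mathcal F_r$ have selected quality at least θ, and put $a_\pm=\langle u_k,g_\pm\rangle>0$.

For $0\le c\le\mu$ with $c<1$, the residual of $(g_\pm-cg_\mp)/(1-c)$ lies in

$$\tfrac{1+c}{1-c}\,r\mathcal N\subseteq R\mathcal N.$$

Each of these vectors is therefore zero or in $\mathcal F_R$. Anchoring gives $a_-\ge\mu a_+$, and certification gives (4) at $g_+-cg_-$.

Set $x_\pm=\sqrt\theta\,g_\pm/a_\pm$, so that $\|x_\pm\|\le1$. For $z\ge1$, the vector $x(z)$ is a positive multiple of $g_+-cg_-$ with

$$c=\frac{z-1}{z+1}\cdot\frac{a_+}{a_-}.$$

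Since $\rho=(1-\mu^2)/(1+\mu^2)$, the condition $\rho z\le1$ means $(z-1)/(z+1)\le\mu^2$. With $a_-\ge\mu a_+$, this gives $c\le\mu$ and $c<1$. Lemma 9(1) now yields

$$\theta\left(\frac{\kappa_j(g_+)}{\kappa_k(g_+)}-\frac{\kappa_j(g_-)}{\kappa_k(g_-)}\right)\le\Phi_\varepsilon(\theta,\rho).\tag{16}$$

Taking both selected qualities equal to θ proves the upper bound.

**Attainment.** Use the vectors of Lemma 9(2). If $r=0$, query $e_0,e_2$ with $\mathcal N=\{0\}$ and responses $(\sqrt\theta,0)$. The compatible set is the line $\{x(z)\}$.

For $r>0$, any segment in $\mathbb R^3$ that avoids zero is a set $\mathcal F_r$. Use two queries perpendicular to it, one suitably scaled query along it, and $\mathcal N=\{0\}^2\times[-1,1]$. Passing to radius $R$ dilates the segment about its midpoint by $R/r$.

If $r=R$, use $[x_-,x_+]$. If $r<R$, use $[\mu x_-,x_+]$. Its dilation has endpoints

$$\frac{x_+-\mu^2x_-}{1-\mu}\qquad\text{and}\qquad\frac{\mu(x_--x_+)}{1-\mu}.$$

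These are positive multiples of $x(1/\rho)$ and $-e_1$. Every point between them is a positive multiple of some $x(z)$ with $\rho z\le1$. At $-e_1$ both qualities vanish. The history therefore certifies and anchors $k$, and it attains (7).

**Balls and cubes.** Build the preceding history for some $R'>R$, and replace $b$ by $cb$ with $0<c<1$. On the compact segment $\mathcal F_R$, we then have the strict inequalities $\langle u_k,g\rangle>0$ and $\langle u_j,g\rangle<N(g)$.

Multiply the two perpendicular queries and their responses by a large $M$. Replace $\mathcal N$ by the unit ball or cube. The new $\mathcal F_R$ lies within $O(1/M)$ of the old one, so both inequalities persist. The new $\mathcal F_r$ contains the old one. Now let $c\uparrow1$ and $R'\downarrow R$, using continuity of $\Gamma_\varepsilon$.

**No anchor.** Lemma 9(1) with $\rho=1$ needs (4) only at $x_+$. This gives the upper bound.

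For the lower bound, take $b$ for $\rho=1$ and replace it by $cb$ with $0<c<1$. Measure angles in the $(e_0,e_1)$-plane from $e_0$, and let $\psi=\arccos\sqrt\theta$. By strictness of (4), regret is at most ε at all angles in $(-\pi/2,\psi+\gamma]$, for some $0<\gamma<\pi/2-\psi$. At angles in $[-\pi,-\pi/2]$, both qualities vanish.

Choose a line in this plane whose points have exactly the angles $(\psi+\gamma-\pi,\psi+\gamma)$. It is the compatible set of two exact queries and contains positive multiples of $x_\pm$. Its diameter at θ is at least $c^2\Phi_\varepsilon(\theta,1)$. Let $c\uparrow1$. ∎

### A.4 Proofs of Corollaries 4 and 7

For Corollary 4, apply (16) with $\theta=L$. This bounds the relative quality, and the extremal history at $\theta=L$ attains the bound. For the absolute quality, observe that

$$0\le\kappa_j-L\frac{\kappa_j}{\kappa_k}\le(1-L/U)\min\{1,U+\varepsilon\}.$$

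For Corollary 7, two compatible gradients of selected quality θ have the same norm. Let $x_\pm$ be their normalizations. Every $x(z)$ is a positive multiple of a compatible gradient. For $z\ge1$, its selected quality is at least $\theta/(\theta+z^2(1-\theta))$. This is at least λ when $\rho z\le1$, where ρ is determined from λ by the second equation in (5). Lemma 9(1) gives the upper bound. The line $\{x(z)\}$ of Lemma 9(2) attains it. ∎

### A.5 Proof of Proposition 3

The bound $\Delta\le\theta+\varepsilon$ always holds and settles the upper bound for $\theta\le\tau$. Suppose $\theta>\tau$, and write $F=2\sqrt{PQ}$. Decompose the normalized gradients as $x_\pm=\alpha_\pm p_\pm+w_\pm$, with unit vectors $p_\pm\in W$, $0<\alpha_\pm\le1$, and $w_\pm\in W^\perp$.

Adding a vector in $W^\perp$ does not change the responses. By scaling and continuity, (4) holds on $\mathbb R_{\ge0}p_++W^\perp$. If $\langle u_j,p_+\rangle<0$, then $\langle u_j,x_+\rangle\le N(w_+)\le\sqrt Q$, so $\Delta\le Q\le F$.

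Otherwise (4) holds on all of $\mathbb Rp_++W^\perp$. Indeed, making the coefficient of $p_+$ negative preserves $N$ and does not increase the left side. For $z\ge1$, the vector $x(z)$ lies within $(z-1)\nu$ of this subspace. Since $N$ is $\sqrt{1+\varepsilon}$-Lipschitz,

$$m+zt\le\sqrt{P+Qz^2}+\zeta z,\qquad \zeta=9\nu/4.$$

Squaring and using (14) gives

$$\Delta\le P/z+(\sqrt Q+\zeta)^2z+2\zeta\sqrt P.$$

If $\sqrt P\ge\sqrt Q+\zeta$, take $z=\sqrt P/(\sqrt Q+\zeta)$ to obtain $\Delta\le F+4\zeta\sqrt P$. Otherwise,

$$\Delta\le P+Q=F+(\sqrt P-\sqrt Q)^2\le F+\zeta\sqrt P.$$

In both cases $\Delta\le F+12\nu\sqrt\theta$. Also $\Delta\le\theta+\varepsilon\le3\theta$, and Theorem 2 gives $\Delta\le2\sqrt{\theta(1-\theta)}$. These three estimates prove the upper bound.

Exact histories give the lower bound $F_\varepsilon(\theta)$. For the other lower bound, let $\mathcal F_r$ be the segment with endpoints $\sqrt{1-\ell^2}\,e_0\pm\ell e_1$, realized as in A.3. Its normalized points lie within $2\ell$ of one another. Put $a=\sqrt{\theta/(1-\ell^2)}\le1$. Complete $ae_0$ and $(ae_0+e_1)/2$ to unit vectors $u_k,u_j$ using $e_2$.

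Along the segment, the inner product with $u_k$ is $\sqrt\theta$. The inner product with $u_j$ runs between $(\sqrt\theta\pm\ell)/2$, both of which lie in $[0,\sqrt\theta]$. Regret is therefore zero, and the endpoint qualities differ by $\ell\sqrt\theta$. ∎

## B Proofs of the Interval Results

### B.1 Proof of Theorem 5

We first rederive the reduction in Propositions 2 and 4 of Anonymous (2027), since we need it for $\varepsilon>1/2$. If $W^\perp=\{0\}$, the diameter is zero. Otherwise, let $p$ be the normalized measured projection of the gradient, and put

$$h=\langle u_k,p\rangle^2\ge L,\qquad b_0=\langle u_j,p\rangle,\qquad b_1=\|P_{W^\perp}u_j\|.$$

Compatible unit directions of selected quality $s\le h$ make angle $\psi_s$ with $p$. Their extreme inner products with $u_j$ are $b_0\cos\psi_s\pm b_1\sin\psi_s$. Certification for $j$ is equivalent to

$$b_0\cos\psi+b_1\sin\psi\le\sqrt{(h+\varepsilon)\cos^2\psi+\varepsilon\sin^2\psi}\qquad(0\le\psi<\pi/2).$$

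By Cauchy–Schwarz and its equality case, this means $[b_0]_+^2/(h+\varepsilon)+b_1^2/\varepsilon\le1$.

Replacing a negative $b_0$ by zero keeps the smallest quality at zero and does not lower the largest. For $b_0\ge0$, the smallest quality occurs at $s=L$. Hence $D_0$ is at most the maximum of

$$J=(b_0\cos\psi_s+b_1\sin\psi_s)^2-[b_0\cos\psi_L-b_1\sin\psi_L]_+^2$$

over $h\le1$, $L\le s\le\min\{U,h\}$, and $b_0,b_1\ge0$ satisfying

$$\|b\|\le1,\qquad \frac{b_0^2}{h+\varepsilon}+\frac{b_1^2}\varepsilon\le1.\tag{17}$$

Every such point is realized. Query $e_0,e_2$ with responses $(1,0)$, take $u_k=\sqrt h\,e_0+\sqrt{1-h}\,e_2$, and form $u_j$ from $b$ as in Lemma 9(2). Thus $D_0=\max J$, which is positive.

Since $J$ is homogeneous in $b$, a maximizer makes at least one constraint in (17) tight. On either boundary we can write

$$J=C_s\cos^2(\gamma-\sigma_s)-C_L[\cos(\gamma+\sigma_L)]_+^2,\qquad 0\le\gamma\le\pi/2.\tag{18}$$

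- On the circle, take $b=(\cos\gamma,\sin\gamma)$, $C_s=1$ and $\sigma_s=\psi_s$.
- On the ellipse, take $b=(\sqrt{h+\varepsilon}\cos\gamma,\sqrt\varepsilon\sin\gamma)$, $C_s=s+\varepsilon$ and $\sin^2\sigma_s=\varepsilon(1-s/h)/(s+\varepsilon)$.

In both cases $C_s$ does not depend on $h$, while $\sigma_s\in[0,\pi/2]$ increases continuously with $h$.

Start from a maximizer with parameters $(h_0,\gamma_0)$. Keep $s$ fixed, remain on the same boundary, and increase $h$ with

$$\gamma(h)=\min\{\pi/2,\ \gamma_0+\sigma_s(h)-\sigma_s(h_0)\}.$$

Then $|\gamma-\sigma_s|$ does not increase, and $\gamma+\sigma_L\in[0,\pi]$ does not decrease. So $J$ does not decrease. Stop when $h=1$ or when the other constraint is tight.

Write the resulting maximizer as $b=\sqrt q(\cos\phi,\sin\phi)$. If $h=1$, tightness of one constraint gives $q=q_\phi$. If both constraints are tight, then $q=1$, $h\ge1-\varepsilon$ and $\phi=\phi_h$. Both families are feasible, and maximizing $J$ over $s$ gives $\Psi(h,q,\phi)$. This proves (8). ∎

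### B.2 Proof of Corollary 6

On the ellipse at $h=1$,

$$\tan^2\sigma_s=\frac{\varepsilon(1-s)}{(1+\varepsilon)s},\qquad \|b\|^2=\varepsilon+\cos^2\gamma.$$

In part 1, the first hypothesis says $\sigma_U+\sigma_L\ge\pi/2$. Taking $s=U$ and $\gamma=\sigma_U$ gives $J=U+\varepsilon$, which is also an upper bound by certification. The unit constraint at this point is exactly $2U+\varepsilon\le1$.

In part 2, $\sigma_U+\sigma_L\le\pi/2$. For the upper bound, discard the unit constraint. Homogeneity and the deformation above reduce the problem to the ellipse at $h=1$. Without its positive part, (18) then equals

$$\frac{s-L}2+\frac{(1+2\varepsilon)(s-L)}2\cos2\gamma+\sqrt{\varepsilon(1+\varepsilon)}\,T_s\sin2\gamma.\tag{19}$$

The maximum of (19) over γ is $\Lambda(s)$.

If $\sigma_s+\sigma_L\le\pi/2$, then (18) decreases for $\gamma\ge\pi/2-\sigma_L$. Its maximum thus occurs where it agrees with (19). If $\sigma_s+\sigma_L>\pi/2$, choose $s'\in(s,U]$ with $\sigma_{s'}+\sigma_L=\pi/2$. Evaluating (19) at $(s',\sigma_{s'})$ shows that $J\le s+\varepsilon<s'+\varepsilon\le\Lambda(s')$. Therefore $D_0\le\Lambda(\hat s)$.

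At $s=\hat s$, the maximizer of (19) satisfies

$$\cot2\gamma=\frac{(1+2\varepsilon)(\hat s-L)}{2\sqrt{\varepsilon(1+\varepsilon)}\,T_{\hat s}}.$$

The unit constraint $\sin^2\gamma\ge\varepsilon$ is equivalent to $\cot2\gamma\le(1-2\varepsilon)/(2\sqrt{\varepsilon(1-\varepsilon)})$, which is (9). Under (9) this point is feasible. Since (18) is never smaller than (19), equality follows. ∎

## C Proof of the High-Probability Law

### C.1 The upper bound

For each $j$, report the smallest closed interval containing all values $\kappa_j(g')$ for which $\kappa_k(g')=\theta$ and the regret at $g'$ is at most ε. If there is no such $g'$, report any point. Lemma 9(1) with $\rho=1$ bounds every width by $\Phi_\varepsilon(\theta,1)$. Failure therefore requires regret greater than ε at the true input, which has probability at most δ.

### C.2 A correct selector

Take $b$ from Lemma 9(2) with $\rho=1$, so that $s_0=\sqrt{(1-\theta)/\theta}$ in (15). Multiply $b$ by a constant slightly below one. Then (15) is strict, and the nondecreasing function

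$$f(c)=[b_0\sqrt\theta+b_1\sqrt{1-\theta}\,c]_+^2$$

still satisfies $f(1)-f(-1)>\eta$. By continuity, there is $0<\gamma<1/4$ with

$$f(1-3\gamma)-f(-1+3\gamma)>\eta,\qquad b_0+b_1s\le n(s)\quad\text{for }s\le\frac{1+\gamma}{1-\gamma}s_0.\tag{20}$$

Work in $\mathbb Re_0\oplus\mathbb Re_*\oplus Z$, where $Z=\mathbb R^M$. The candidates are $u_0=e_0$ and

$$u_w=b_0e_0+b_1w+\sqrt{1-\|b\|^2}\,e_*,$$

where $w$ ranges over a finite γ-net of the unit sphere of $Z$.

Fix $0<\delta'\le\delta$ with $\delta'<1-2\alpha$. The selector queries $e_0$ and $e_*$, obtaining $g_0$ and $g_*$. It then queries $q$ independent standard Gaussian vectors in $Z$. Let $S$ be the root mean square of these $q$ responses. By Chebyshev's inequality, we can choose $q$, depending only on γ and $\delta'$, so that for every fixed input

$$(1-\gamma)\|P_Zg\|\le S\le(1+\gamma)\|P_Zg\|\tag{21}$$

holds with probability at least $1-\delta'$.

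The selector stops with $u_0$ if $g_0>0$, $g_*=0$ and $S\le(1+\gamma)s_0g_0$. Otherwise it measures every coordinate and returns a best candidate.

If it stops early and (21) holds, then $s=\|P_Zg\|/g_0$ lies in the range of (20). Hence

$$\langle u_w,g\rangle\le g_0(b_0+b_1s)\le g_0\,n(s)=N(g)$$

for every $w$. The selector is therefore $(\varepsilon,\delta)$-correct.

### C.3 No narrower report succeeds

Draw ξ uniformly from the unit sphere of $Z$, independently of all random seeds. Put $g=\sqrt\theta\,e_0+\sqrt{1-\theta}\,\xi$. Every such input has norm one and $\kappa_0(g)=\theta$. On (21), the selector stops early.

Let $\xi_1$ be the projection of ξ onto the span of the Gaussian queries. Then $\mathbb E\|\xi_1\|^2\le q/M$. Let $\mathcal E$ be the event that the selector stops early and $\|\xi_1\|\le\gamma$. For large $M$, Markov's inequality gives

$$\Pr(\mathcal E)\ge1-\delta'-\frac{q}{M\gamma^2}>2\alpha.$$

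Condition on the seeds of the selector and the reporting rule. The reflection $\xi\mapsto\xi'=2\xi_1-\xi$ preserves the uniform distribution and the event $\mathcal E$. On $\mathcal E$ it also preserves the transcript, the norm and the selected quality. The two inputs therefore receive the same intervals.

Choose a net point $w$ within γ of ξ. On $\mathcal E$,

$$\langle w,\xi\rangle\ge1-\gamma,\qquad \langle w,\xi'\rangle\le-1+3\gamma.$$

By (20), the two qualities of $u_w$ differ by more than η. The report must fail on at least one of the two inputs. Its average failure probability is thus at least $\Pr(\mathcal E)/2>\alpha$. Since ξ is independent of the seeds, some fixed input has failure probability greater than α. This proves Theorem 8. ∎
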